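# A simpler proof of the convergence theorem for Secant BFGS-type methods

Claude

*Autonomous unpublished manuscript*

*MSC:* 65K10, 90C53

*Keywords:* Unconstrained minimization; Quasi-Newton methods; Matrix algebras; Global convergence

**Abstract.** We give a simpler proof of the global convergence theorem of Cipolla, Di Fiore, Tudisco and Zellini. Let $f$ be continuously differentiable and bounded below, let the steps satisfy the Wolfe conditions, and let $\|\mathbf y_k\|^2/\mathbf y_k^T\mathbf s_k$ be bounded. The theorem states that a Secant BFGS-type method then yields $\liminf\|\nabla f(\mathbf x_k)\|=0$, provided that the matrices being updated satisfy a trace, a determinant and an angle condition. Our proof needs neither a potential function nor the negative term of the trace recursion. Under the same assumptions on $f$ and on the steps, it also covers the Secant $\mathcal L^{(k)}$QN methods with real projections, with no angle condition.

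## 1. Introduction

A quasi-Newton method minimizes $f:\mathbb R^n\to\mathbb R$ by moving from $\mathbf x_k$ along $-B_k^{-1}\mathbf g_k$, where $\mathbf g_k=\nabla f(\mathbf x_k)$ and $B_k$ is a real symmetric positive definite (pd) model of the Hessian. Put $\mathbf s_k=\mathbf x_{k+1}-\mathbf x_k$ and $\mathbf y_k=\mathbf g_{k+1}-\mathbf g_k$. The Secant BFGS-type methods of [4] replace $B_k$ by a pd approximation $\tilde B_k$ and then set

$$B_{k+1}=\Phi(\tilde B_k,\mathbf s_k,\mathbf y_k),\qquad \Phi(A,\mathbf s,\mathbf y)=A-\frac{A\mathbf s\mathbf s^TA}{\mathbf s^TA\mathbf s}+\frac{\mathbf y\mathbf y^T}{\mathbf y^T\mathbf s}.\tag{1}$$

The choice $\tilde B_k=B_k$ is BFGS. Projecting $B_k$ on a matrix algebra $\mathcal L^{(k)}$ gives the $\mathcal L^{(k)}$QN methods, whose steps can be much cheaper.

In [8] Powell proved that $\liminf\|\mathbf g_k\|=0$ for BFGS with Wolfe steps, when $f$ is bounded below and

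$$\frac{\|\mathbf y_k\|^2}{\mathbf y_k^T\mathbf s_k}\le M\quad\text{for all }k.\tag{2}$$

Condition (2) holds, for instance, if $f$ is convex with $M$-Lipschitz gradient [6, Theorem 2.1.5]. The main theorem of Cipolla, Di Fiore, Tudisco and Zellini [2, Theorem 3] extends Powell's result to (1), under three conditions on $\tilde B_k$, listed in (10) below.

The proofs known to us rest on the negative term in the identity

$$\operatorname{tr}B_{k+1}=\operatorname{tr}\tilde B_k-a_k+\frac{\|\mathbf y_k\|^2}{\mathbf y_k^T\mathbf s_k},\qquad a_k=\frac{\|\tilde B_k\mathbf s_k\|^2}{\mathbf s_k^T\tilde B_k\mathbf s_k}.\tag{3}$$

In [2], and in its extension to the Broyden class [3], the authors follow Powell. They bound the sum of the $a_k$, deduce a bound on their product, and combine it with a determinant estimate to reach a contradiction. The simplest argument we know is that of Ding, Jin, Yang and Zhou [5], which is written for BFGS but adapts readily to the setting of [2]. It uses the Byrd–Nocedal potential $\operatorname{tr}B-\log\det B$ [1], in which the term $-a_k$ absorbs a term $\log a_k$ coming from the determinant.

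In this paper we show that this mechanism can be omitted altogether. We drop $-a_k$ from (3) and keep only the fact that the eigenvalues are $O(N)$ during $N$ steps. The factor $N$ lost in this way is recovered at once, since the mean decrease of $f$ over $N$ steps is the total decrease divided by $N$. The linear bound on the trace and the telescoping of determinants come from [8]. Powell also showed that linear growth of $B_k$ is harmless for trust region methods [9]. The product of the two line search conditions, and a final use of the arithmetic–geometric mean inequality, occur in [5].

We obtain the following.

- The convergence theorem of [2], with unchanged hypotheses, follows from one chain of inequalities and its geometric mean (Section 5).
- With one more lemma, the same proof shows that under (2), with Wolfe steps and $f$ bounded below, Secant $\mathcal L^{(k)}$QN gives $\liminf\|\mathbf g_k\|=0$ for any unitarily diagonalizable algebras with real projections (Section 6). For a fixed algebra, [2] reports that no convergence proof was known, and the Secant theorem of [3] still requires the angle condition.

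For completeness, Section 4 gives a short proof of the other principal result of [2], which characterizes when a matrix with given spectrum can reproduce a given descent direction. The later sections do not depend on it.

## 2. Notation and preliminaries

The norm $\|\cdot\|$ is Euclidean, $\mathbf e_i$ is the $i$-th coordinate vector, and $d(\mathbf z)$ is the diagonal matrix with diagonal $\mathbf z$. If $A$ is pd and $\operatorname{tr}A\le T$, then the eigenvalues of $A$ lie in $(0,T]$, so that

$$\|A\mathbf s\|^2\le T\,\mathbf s^TA\mathbf s\quad\text{for all }\mathbf s,\qquad \det A\le T^n.\tag{4}$$

For $\mathbf w\ne\mathbf 0$, the Householder matrix is $H(\mathbf w)=I-2\mathbf w\mathbf w^T/\|\mathbf w\|^2$. If $\mathbf u\neq\mathbf v$ are unit vectors, then $H(\mathbf u-\mathbf v)$ exchanges them and fixes every vector orthogonal to $\mathbf u-\mathbf v$.

A unitary matrix $U$ defines the algebra $\mathcal L=\operatorname{sd}U=\{Ud(\mathbf z)U^H:\mathbf z\in\mathbb C^n\}$. The projection of $B$ on $\mathcal L$ in the Frobenius norm is

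$$\mathcal L_B=Ud(\mathbf z)U^H,\qquad z_i=(U^HBU)_{ii}.\tag{5}$$

## 3. The Secant scheme

Throughout, as in [2], $f$ is continuously differentiable and bounded below, and $0<c_1<c_2<1$ are fixed.

**Algorithm 3.1** (Secant BFGS-type). Choose $\mathbf x_0$, a pd matrix $\tilde B_0$, and $\mathbf d_0$ with $\mathbf g_0^T\mathbf d_0<0$. For $k=0,1,\dots$, as long as $\mathbf g_k\ne\mathbf 0$:

1. set $\mathbf x_{k+1}=\mathbf x_k+\lambda_k\mathbf d_k$, with $\lambda_k>0$ such that (6) holds;
2. set $B_{k+1}=\Phi(\tilde B_k,\mathbf s_k,\mathbf y_k)$ and $\mathbf d_{k+1}=-B_{k+1}^{-1}\mathbf g_{k+1}$;
3. choose a pd matrix $\tilde B_{k+1}$.

The line search conditions are those of Wolfe, called Armijo–Goldstein in [2]:

$$f(\mathbf x_k)-f(\mathbf x_{k+1})\ge c_1(-\mathbf g_k^T\mathbf s_k),\qquad \mathbf y_k^T\mathbf s_k\ge(1-c_2)(-\mathbf g_k^T\mathbf s_k).\tag{6}$$

For such $f$ they can be met along every descent direction [7, Lemma 3.1]. If the algorithm stops, it does so at a stationary point, so we assume $\mathbf g_k\neq\mathbf 0$ for all $k$.

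## 4. Matrices with prescribed spectrum and search direction

The hybrid method of [2] carries out step 3 by solving the following problem.

**Problem 1.** Given $\mathbf z\in\mathbb R^n$ with positive entries and $\mathbf d,\mathbf g\in\mathbb R^n$ with $\mathbf d^T\mathbf g<0$, find a real orthogonal $U$ such that

$$-[Ud(\mathbf z)U^T]^{-1}\mathbf g=\sigma\mathbf d\quad\text{for some }\sigma\in\mathbb R.\tag{7}$$

**Theorem 1** ([2, Theorems 1 and 2]). *Let $\alpha=\min_i z_i$ and $\beta=\max_i z_i$. Problem 1 is solvable if and only if*

$$\frac{4\alpha\beta}{(\alpha+\beta)^2}\le\frac{(\mathbf d^T\mathbf g)^2}{\|\mathbf d\|^2\|\mathbf g\|^2}.\tag{8}$$

*In that case a solution can be computed in $O(n)$ operations as a product of two Householder matrices.*

Both implications come from relation (9), the device behind Rennie's proof of the Kantorovich inequality [11].

**Proof.** Put $D=d(\mathbf z)$, $\mathbf p=\mathbf d/\|\mathbf d\|$, $\mathbf q=-\mathbf g/\|\mathbf g\|$ and $c=\mathbf p^T\mathbf q\in(0,1]$. Equation (7) says that $UDU^T\mathbf p=r\mathbf q$ for some $r$, and the inner product with $\mathbf p$ shows that $r>0$. Inequality (8) says that $P(t)=t^2-c(\alpha+\beta)t+\alpha\beta$ has a real root. For every unit vector $\mathbf u$,

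$$\|D\mathbf u\|^2-(\alpha+\beta)\,\mathbf u^TD\mathbf u+\alpha\beta=\sum_i(z_i-\alpha)(z_i-\beta)u_i^2\le0.\tag{9}$$

If $U$ is a solution, then $\mathbf u=U^T\mathbf p$ satisfies $\|D\mathbf u\|=r$ and $\mathbf u^TD\mathbf u=cr$. Thus $P(r)\le0$, and $P$ has a real root.

Conversely, let $r$ be a real root of $P$. Then $r>0$ and $(r-\alpha)(r-\beta)=(c-1)(\alpha+\beta)r\le0$. Hence $r^2=(1-\theta)\alpha^2+\theta\beta^2$ with $\theta\in[0,1]$, where we take $\theta=0$ if $\alpha=\beta$. Choose $i,j$ with $z_i=\alpha$ and $z_j=\beta$, and set

$$\mathbf u=\pm\big(\sqrt{1-\theta}\,\mathbf e_i+\sqrt\theta\,\mathbf e_j\big),$$

with a sign for which $\mathbf u\ne\mathbf p$. Then $\|D\mathbf u\|=r$ and the sum in (9) vanishes, so $P(r)=0$ gives $\mathbf u^TD\mathbf u=cr$.

Let $H_1=H(\mathbf u-\mathbf p)$. The unit vector $\mathbf q'=H_1D\mathbf u/r$ satisfies $\mathbf p^T\mathbf q'=c=\mathbf p^T\mathbf q$. If $\mathbf q'\ne\mathbf q$, then $H(\mathbf q'-\mathbf q)$ fixes $\mathbf p$, so $U=H(\mathbf q'-\mathbf q)H_1$ satisfies $U\mathbf u=\mathbf p$ and $UD\mathbf u=r\mathbf q$, as required. If $\mathbf q'=\mathbf q$, then $H_1$ is a solution, and so is $H_1H(\mathbf e_1)$, because $H(\mathbf e_1)$ commutes with $D$. Each vector above is computed in $O(n)$ operations. □

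## 5. Convergence analysis

We need only the following classical facts about $\Phi$. We read them off a factorization, which is also an old idea (see, e.g., [10]).

**Lemma 1.** *If $A$ is pd and $\mathbf y^T\mathbf s>0$, then $A_+=\Phi(A,\mathbf s,\mathbf y)$ is pd, and*

$$\operatorname{tr}A_+\le\operatorname{tr}A+\frac{\|\mathbf y\|^2}{\mathbf y^T\mathbf s},\qquad \frac{\det A_+}{\det A}=\frac{\mathbf y^T\mathbf s}{\mathbf s^TA\mathbf s}.$$

**Proof.** The trace bound is clear from (1). After an orthogonal change of basis, $\mathbf s=\|\mathbf s\|\mathbf e_1$. The lower triangular Cholesky factor $L$ of $A=LL^T$ then has first column $A\mathbf s/\sqrt{\mathbf s^TA\mathbf s}$. By (1), replacing this column with $\mathbf y/\sqrt{\mathbf y^T\mathbf s}$ gives a triangular $L_+$ with $A_+=L_+L_+^T$. Only the first diagonal entry changes, and it is multiplied by $\sqrt{\mathbf y^T\mathbf s/\mathbf s^TA\mathbf s}>0$. □

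By (6), Lemma 1 and induction, each $\mathbf d_k$ is a descent direction, $\mathbf y_k^T\mathbf s_k>0$, and $B_{k+1}$ is pd. So the algorithm is well defined, and $f(\mathbf x_k)$ decreases strictly to a finite limit $f_\infty$. We can now prove the main theorem.

**Theorem 2** ([2, Theorem 3]). *In Algorithm 3.1, assume (2) and, for all $k\ge1$,*

$$\operatorname{tr}\tilde B_k\le\operatorname{tr}B_k,\tag{10a}$$

$$\det\tilde B_k\ge\det B_k,\tag{10b}$$

$$\frac{\|B_k\mathbf s_k\|^2}{(\mathbf s_k^TB_k\mathbf s_k)^2}\le\frac{\|\tilde B_k\mathbf s_k\|^2}{(\mathbf s_k^T\tilde B_k\mathbf s_k)^2}.\tag{10c}$$

*Then $\liminf_{k\to\infty}\|\mathbf g_k\|=0$.*

**Proof.** Fix $m,N\ge1$, and put $\gamma=c_1(1-c_2)$ and $T=\operatorname{tr}B_m+NM$. By Lemma 1, (2) and (10a), both $B_k$ and $\tilde B_k$ have trace at most $T$ for $m\le k\le m+N$. For these $k$,

$$\frac{\gamma\,\|\mathbf g_k\|^2}{f(\mathbf x_k)-f(\mathbf x_{k+1})}
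\;\le\;\mathbf y_k^T\mathbf s_k\,\frac{\|B_k\mathbf s_k\|^2}{(\mathbf s_k^TB_k\mathbf s_k)^2}
\;\le\;T\,\frac{\mathbf y_k^T\mathbf s_k}{\mathbf s_k^T\tilde B_k\mathbf s_k}
\;\le\;T\,\frac{\det B_{k+1}}{\det B_k}.\tag{11}$$

The first inequality is the product of the two conditions (6), since $B_k\mathbf s_k=-\lambda_k\mathbf g_k$. The second follows from (10c) and (4), and the third from Lemma 1 and (10b).

Take the geometric mean of (11) over $m\le k<m+N$. The determinants telescope, and $\det B_{m+N}\le T^n$. The geometric mean of the decreases of $f$ is at most their arithmetic mean, hence at most $(f(\mathbf x_m)-f_\infty)/N$. Therefore

$$\gamma\inf_{k\ge m}\|\mathbf g_k\|^2\le\big(f(\mathbf x_m)-f_\infty\big)\,\frac TN\left(\frac{T^n}{\det B_m}\right)^{1/N}.\tag{12}$$

As $N\to\infty$, the right-hand side tends to $M(f(\mathbf x_m)-f_\infty)$. Letting $m\to\infty$ concludes the proof. □

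**Remark 1.** The term $a_k$ of (3) enters only through the trivial bound $a_k\le T$. Keeping it in the trace recursion is useful for rates: for BFGS, [5] obtains $\min_{k<N}\|\mathbf g_k\|=O(N^{-1/2})$ in that way. Our argument does not give this rate, which is not part of the theorem of [2].

## 6. Convergence with arbitrary algebras

Conditions (10b) and (10c) served only to obtain (11), where an extra constant factor would do no harm. For projections, such an inequality is automatic. It follows from an estimate that is familiar for pd matrices with unit diagonal.

**Lemma 2.** *If $A$ and $B$ are pd and $\operatorname{tr}(A^{-1}B)\le n$, then for all $\mathbf s\ne\mathbf 0$*

$$\frac{\det B}{\det A}\le e\,\frac{\mathbf s^TB\mathbf s}{\mathbf s^TA\mathbf s}.$$

**Proof.** The left-hand side is the product of the eigenvalues $0<\mu_1\le\dots\le\mu_n$ of $A^{-1/2}BA^{-1/2}$, whose sum is at most $n$. We have $\mu_1\le\mathbf s^TB\mathbf s/\mathbf s^TA\mathbf s$, and $\mu\le e^{\mu-1}$ gives $\mu_2\cdots\mu_n\le e^{n-(n-1)}=e$. □

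**Theorem 3.** *In Algorithm 3.1, let $\tilde B_k=\mathcal L^{(k)}_{B_k}$ for $k\ge1$, where $\mathcal L^{(k)}=\operatorname{sd}U_k$ and the $U_k$ are any unitary matrices for which these projections are real (for example, any real orthogonal matrices). If (2) holds, then $\liminf_{k\to\infty}\|\mathbf g_k\|=0$.*

**Proof.** By (5), $U_k^H\tilde B_kU_k$ is the diagonal part of $U_k^HB_kU_k$. Hence $\tilde B_k$ is pd, $\operatorname{tr}\tilde B_k=\operatorname{tr}B_k$ and $\operatorname{tr}(\tilde B_k^{-1}B_k)=n$. With $m,N,\gamma,T$ as in the proof of Theorem 2, the trace bounds and the first inequality of (11) still hold. Applying (4) to $B_k$, then Lemma 2, then Lemma 1, we get

$$\frac{\gamma\,\|\mathbf g_k\|^2}{f(\mathbf x_k)-f(\mathbf x_{k+1})}
\le T\,\frac{\mathbf y_k^T\mathbf s_k}{\mathbf s_k^TB_k\mathbf s_k}
\le eT\,\frac{\mathbf y_k^T\mathbf s_k}{\mathbf s_k^T\tilde B_k\mathbf s_k}\,\frac{\det\tilde B_k}{\det B_k}
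=eT\,\frac{\det B_{k+1}}{\det B_k}.$$

So (12) holds with its right-hand side multiplied by $e$. Let $N\to\infty$ and then $m\to\infty$. □

**Remark 2.** Theorem 3 includes the Secant $\mathcal L$QN methods of [4] with a fixed algebra, such as the Hartley algebra. Adapting the algebra to the search direction, as in [2,3], may improve performance. When $\tilde B_k$ is the projection of $B_k$, it is not needed for the conclusion $\liminf\|\mathbf g_k\|=0$ under (2).
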